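# A SHARP THRESHOLD FOR THE ACCELERATION OF THREE-DIMENSIONAL SUBSPACE METHODS WITH EXACT LINE SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study directions $d_{k+1}=-g_{k+1}+\beta_kd_k-\nu_ky_k$ in $Span\{g_{k+1},s_k,y_k\}$, with exact line search, for smooth strongly convex functions of condition number $\kappa$. The parameters may be chosen by any deterministic rule from the past iterates and their function values and gradients, subject to $\beta_k\ge0$ and $0\le\nu_k\le\nu\min\{1,\beta_k\}$. We prove that the worst-case complexity jumps at $\nu=1/2$. For fixed $\nu<1/2$, large $\kappa$ and large dimension, every rule needs $\Omega(\kappa/\log^3\kappa)$ iterations to halve the objective gap. For $\nu\ge1/2$, an explicit rule using the convexity and smoothness constants reduces the gap by a factor $\varepsilon$ in $O(\sqrt\kappa\log(1/\varepsilon))$ iterations.

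**Mathematics Subject Classification.** 90C25, 90C30, 90C60.

**Keywords.** Unconstrained optimization, subspace, conjugate gradient method, acceleration, lower bound.

## 1. Introduction

We consider the problem
$$\min_{x\in\mathbb R^n}f(x),\qquad f\in\mathcal F_{\mu,L},\tag{1.1}$$
where $\mathcal F_{\mu,L}$ consists of the $\mu$-strongly convex functions with $L$-Lipschitz gradient, and $\kappa=L/\mu$. The minimizer is $x^*$ and $f^*=f(x^*)$. The iterates are
$$x_{k+1}=x_k+\alpha_kd_k,\qquad \alpha_k=\arg\min_{\alpha\ge0}f(x_k+\alpha d_k).\tag{1.2}$$
We write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

Conjugate gradient methods, and the subspace method of Yuan and Stoer [17], take $d_{k+1}$ from $Span\{g_{k+1},s_k\}$. Andrei [1] enlarged this plane to
$$\Omega_{k+1}=Span\{g_{k+1},s_k,y_k\}.$$
Wang, Pei, Wei and Yao [16] minimize either a quadratic model or a conic model of Davidon [3] over $\Omega_{k+1}$. They prove global convergence and report experiments suggesting that the third dimension helps. Their analysis uses only sufficient descent and boundedness of the direction, so it does not distinguish $\Omega_{k+1}$ from the plane.

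Worst-case complexity offers a way to make this distinction. Steepest descent needs order $\kappa$ iterations to halve the gap, whereas the optimal order in large dimension is $\sqrt\kappa$ [9, 10]. The Fletcher–Reeves (FR) and Polak–Ribière–Polyak (PRP) methods can be as slow as steepest descent; see Nemirovski and Yudin [9] and Das Gupta *et al.* [2]. Kuruzov *et al.* [7] proved that exact minimization over a bounded window of gradients and steps is not accelerated. For the heavy-ball method, acceleration was excluded for constant parameters in [5], and for predetermined schedules on convex functions in [8]. None of these results covers arbitrary adaptive coefficients.

On the positive side, accelerated methods with exact searches are known when auxiliary points are stored [4, 11], and Karimi and Vavasis [6] combine conjugate gradient steps with accelerated steps. In Nesterov's method the vector $y_k$ appears as a gradient correction. Its role is studied by Shi *et al.* [14] and, for constant-parameter discretizations, in [12].

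This leads to the question of the present paper. How large must the coefficient of $y_k$ be before some adaptive rule in $\Omega_{k+1}$ is accelerated? We answer it for deterministic rules with exact line search, under the sign and size conditions (2.2) below. The threshold is one half of the correction in Nesterov's method. Below it, no such rule improves on steepest descent by more than a power of $\log\kappa$. At the threshold, the optimal order is attained. To our knowledge, neither statement has appeared in the literature.

Section 2 defines the class of directions and Section 3 gives the algorithm. Section 4 proves its convergence rate, and Section 5 proves the lower bound.

## 2. The search direction

Let $d_0=-g_0$ and
$$d_{k+1}=-g_{k+1}+\beta_kd_k-\nu_ky_k.\tag{2.1}$$

**Definition 2.1.** For $\nu\ge0$, the class $\mathcal M(\nu)$ consists of the methods (1.2), (2.1) in which $\beta_k$ and $\nu_k$ are arbitrary deterministic functions of $\mu$, $L$ and $(x_j,f_j,g_j)_{j\le k+1}$, subject to
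$$\beta_k\ge0,\qquad 0\le\nu_k\le\nu\min\{1,\beta_k\}.\tag{2.2}$$

No continuity of the rule is required, $\beta_k$ is unbounded, and restarts are allowed at any time. The class $\mathcal M(0)$ contains the FR, conjugate descent and Dai–Yuan methods, the nonnegative truncations of the PRP and Hestenes–Stiefel methods, and their nonnegative hybrids. Nesterov's direction has $\nu_k=\beta_k\in[0,1]$, which corresponds to $\nu=1$.

The opposite signs in (2.1) also occur in [16]. Solving the system (2.32) there shows that the three-dimensional quadratic-model direction is a positive multiple of $-g_{k+1}+m(\gamma s_k-y_k)$, with scalars $m$ and $\gamma>0$.

A heuristic calculation indicates the threshold. If $\beta_k\equiv1$, $\nu_k\equiv\nu$ and the gradient changes slowly, then
$$\|d_{k+1}\|^2-\|d_k\|^2=\|g_{k+1}+\nu y_k\|^2+2\nu g_k^Td_k\approx(1-2\nu)\|g_k\|^2 .$$
For $\nu<1/2$ this growth dilutes the useful part of the direction. For $\nu=1/2$ it cancels.

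## 3. The stepsize and algorithm

The algorithm works with a positive multiple $D_k$ of $d_k$. Its momentum is determined by the last exact stepsize.

**Algorithm 1**

**Require:** $x_0$, $a=1/\sqrt{\mu L}$, $N=\lceil5100\sqrt\kappa\,\rceil$.

1. Set $D_0=-\frac32g_0$ and $k=0$.
2. If $g_k=0$, stop. Otherwise compute $x_{k+1}=x_k+t_kD_k$ by exact line search.
3. Set $\rho_k=\max\{0,1-t_k/a\}$. Set $\phi_k=\frac12$ if $\|g_{k+1}\|\ge\frac12\|g_k\|$, and $\phi_k=0$ otherwise.
4. Set $D_{k+1}=\rho_k(D_k+\phi_kg_k)-\frac32g_{k+1}$ and $k:=k+1$.
5. If $k<N$, go to line 2. Otherwise set $x_0:=x_N$ and go to line 1.

Put $\lambda_0=\frac32$, $\lambda_{k+1}=\frac32-\rho_k\phi_k\ge1$ and $d_k=D_k/\lambda_k$. Then (2.1) holds with $\beta_k=\rho_k\lambda_k/\lambda_{k+1}$ and $\nu_k=\rho_k\phi_k/\lambda_{k+1}$. Hence Algorithm 1 belongs to $\mathcal M(1/2)$.

## 4. Theoretical results at the threshold

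### 4.1. Properties of the search direction

**Assumption 4.1.** *The objective belongs to $\mathcal F_{\mu,L}$.*

We analyze one run of $N$ iterations, and may suppose that no gradient vanishes. Put $\Delta_k=(f_k-f_{k+1})/\mu$ and $\Delta=(f_0-f^*)/\mu$. Whenever $D_k$ is a descent direction, $g_{k+1}^Ts_k=0$, so strong convexity and smoothness give
$$\|s_k\|^2\le2\Delta_k,\qquad a^2\|y_k\|^2\le2\Delta_k.\tag{4.1}$$
Define
$$\sigma_k=-g_k^TD_k,\qquad p_k=D_k+\tfrac12g_k,\qquad K_k=\|p_k\|^2-\tfrac12\|g_k\|^2 .$$
Then $\|D_k\|^2=K_k+\sigma_k+\frac14\|g_k\|^2$ and $a^2K_0=\frac12a^2\|g_0\|^2\le\Delta$.

**Lemma 4.2.** *Under Assumption 4.1, $\frac12\|g_k\|^2\le\sigma_k\le\frac52\|g_k\|^2$, and*
$$K_{k+1}=\rho_k^2K_k+E_k,\qquad0\le a^2E_k\le24\Delta_k,\tag{4.2}$$
$$0\le K_k\le\|p_k\|^2\le\|D_k\|^2\le49K_k.\tag{4.3}$$

*Proof.* We use induction; the claims on $\sigma_0$ and $K_0$ are immediate. The bounds on $\sigma_{k+1}=\frac32\|g_{k+1}\|^2-\rho_k\phi_kg_{k+1}^Tg_k$ follow from line 3. Given (4.2), only the last inequality in (4.3) needs proof. Note that $\|g_k\|^2\le\frac43\|D_k\|^2$.

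*Case I: $\phi_k=0$.* Here $K_{k+1}=\rho_k^2\|D_k\|^2+\frac12\|g_{k+1}\|^2$, so $\|D_{k+1}\|^2\le\frac92K_{k+1}$. Also $0\le E_k\le3\|g_k\|^2\le12\|y_k\|^2$, and (4.1) applies.

*Case II: $\phi_k=\frac12$.* Let $\tilde y=g_{k+1}-\rho_kg_k$. From $p_{k+1}=\rho_kp_k-g_{k+1}$ and $g_{k+1}^Tp_k=\frac12g_{k+1}^Tg_k$ we obtain $E_k=\frac12\|\tilde y\|^2$. Since $a(1-\rho_k)\le t_k$,
$$a^2E_k\le a^2\|y_k\|^2+t_k^2\|g_k\|^2\le5\Delta_k .$$
Next, $\rho_k\sigma_k=\tilde y^TD_k$ and $\|D_k\|^2\le K_k+\frac32\sigma_k$ give
$$\rho_k^2\|D_k\|^2\le2\rho_k^2K_k+\tfrac94\|\tilde y\|^2\le\tfrac92K_{k+1}.$$
As $D_{k+1}=\rho_kD_k-\rho_kg_k-\frac32\tilde y$, it follows that $\|D_{k+1}\|\le7\sqrt{K_{k+1}}$. □

### 4.2. Convergence analysis

Let $e_k=x_k-x^*$ and $Z_k=p_k^Te_k$. Since $g_k^Te_k\ge f_k-f^*$ and $g_k^TD_k\le0$,
$$\tfrac12\|e_{k+1}\|^2\le\tfrac12\|e_k\|^2+t_kZ_k+\Delta_k,\qquad Z_{k+1}\le\rho_k(Z_k+49t_kK_k)-(f_{k+1}-f^*).\tag{4.4}$$
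The next lemma controls the steps at which $\rho_k$ is truncated.

**Lemma 4.3.** *Under Assumption 4.1, $\sum_{k<N}(t_k-a)_+Z_k\le49\cdot27\,\Delta$.*

*Proof.* Let $t_k>a$. Let $k_0\le k$ be the largest index with $k_0=0$ or $t_{k_0-1}>a$. Put $r_j=\sqrt{K_j}$ and $M=a\max_{k_0\le j\le k}r_j$. We claim that
$$Z_j\le49(2Mr_j-ar_j^2),\qquad k_0\le j\le k.$$
This holds at $k_0$, because $p_{k_0}=-g_{k_0}$. If it holds at $j<k$, then $t_j=a(1-\rho_j)$, and (4.4) gives $Z_{j+1}\le49(2M\rho_jr_j-a\rho_j^2r_j^2)$. The function $2Mr-ar^2$ increases on $[0,M/a]$ and $\rho_jr_j\le r_{j+1}$, which proves the claim.

Thus $(t_k-a)Z_k\le98M\|s_k\|\le49(M^2+2\Delta_k)$. By (4.2), the sum of $M^2$ over all such $k$ is at most $a^2(K_0+\sum_jE_j)\le25\Delta$. □

**Theorem 4.4.** *Under Assumption 4.1, Algorithm 1 satisfies $f_k-f^*\le2^{-\lfloor k/N\rfloor}(f_0-f^*)$, where $k$ counts all iterations and $N=\lceil5100\sqrt\kappa\,\rceil$.*

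*Proof.* We use a potential of the type familiar from [10]:
$$\Phi_k=\tfrac12\|e_k\|^2+aZ_k+49a^2K_k .$$
By (4.3), $\Phi_k\ge0$, and $\Phi_0\le50\Delta$. We have $t_k+a\rho_k-a=(t_k-a)_+$ and $\rho_kt_k\le a(1-\rho_k^2)$. Hence (4.2) and (4.4) yield
$$\Phi_{k+1}-\Phi_k\le(t_k-a)_+Z_k+(1+49\cdot24)\Delta_k-a(f_{k+1}-f^*).$$
Summation gives $aN(f_N-f^*)\le2550\Delta$, that is, $f_N-f^*\le2550\sqrt\kappa\,(f_0-f^*)/N$. Each run therefore halves the gap. □

## 5. Theoretical results below the threshold

We answer the first $N$ steps of a given method and then interpolate the answers. Resisting oracles go back to [9], and the prescription of conjugate gradient trajectories to Powell [13]. Our function is a shallow valley. Across the valley, the iterates follow a polygon in approximately convex position, and they descend along the valley only slowly.

Auxiliary symbols are defined anew in this section. In Sections 5.1 and 5.2, the constants $c,C>0$ and those in $O(\cdot)$ are absolute. The number $\delta>0$ is sufficiently small in terms of them.

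### 5.1. The directions across the valley

We consider at most $N$ steps of a recurrence for unit vectors $v_k,u_k$:
$$v_{k+1}=\chi_kv_k-\tilde u_k,\qquad\tilde u_k=\theta_ku_k+\chi_k\phi_k(u_k-u_{k-1}),\tag{5.1}$$
$$\chi_k\ge0,\quad\theta_k>0,\quad0\le\phi_k\le\theta_{k-1}/2,\quad\chi_k\phi_k\le\theta_k/2,\quad\phi_0=0.\tag{5.2}$$
The coefficients are revealed one step at a time. We must then choose $u_{k+1}$ with a prescribed product $u_{k+1}^Tv_{k+1}=\tau_{k+1}$, where
$$0\le\tau_k\le\delta,\qquad|\tau_{k+1}-\tau_k|\le\delta\theta_k.\tag{5.3}$$

Let $T_k=\sum_{i<k}\theta_i$ and $\sigma_k=u_k^T\tilde u_k=\chi_k\tau_k-u_k^Tv_{k+1}$. Then
$$|\chi_k-1|\le2\theta_k,\qquad\|v_{k+1}-v_k\|\le4\theta_k,\qquad\theta_k\le\sigma_k\le\min\{2\theta_k,1.1\}.\tag{5.4}$$
Put $\check v_j=v_j+\phi_j\big(u_{j-1}-(u_j^Tu_{j-1})u_j\big)$, so that $u_j^T\check v_j=\tau_j$ and $\|\check v_j-v_j\|\le\phi_j\le0.55$. With $\pi_{jk}=\chi_j\cdots\chi_{k-1}$, unrolling (5.1) gives
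$$v_k=\pi_{jk}\check v_j-\sum_{i=j}^{k-1}\pi_{i+1,k}\,\omega_iu_i,\qquad\theta_i/2\le\omega_i\le2\theta_i\qquad(j<k).\tag{5.5}$$
Here $\omega_i=\theta_i+\chi_i\phi_i-\phi_{i+1}$, except that the last term is absent for $i=k-1$, and the middle term has the factor $1-u_j^Tu_{j-1}$ for $i=j$.

**Phases.** The first phase starts at index $0$. A phase starting at $a$ has an orthonormal frame $(q,z)$, defined once $\phi_a$ is known by
$$q=\check v_a/\|\check v_a\|,\qquad u_a=\sin\xi_a\,q-\cos\xi_a\,z,\qquad0\le\xi_a=O(\delta).$$
Put $\varrho=10^{-3}$, $\epsilon=\varrho^5$, $\rho_a=1$, and $\rho_k=q^Tv_k$ for $k>a$. The phase ends, and the next one starts, at the first $b>a$ with
$$\rho_b\le2\varrho\quad\text{and}\quad\theta_{b-1}\ge\varrho/(4N).$$
By (5.5), $\|v_{a+1}-q\|\le4\theta_a$. With (5.4), this gives $\rho_k\ge\varrho$ for $a\le k<b$. Call $k\in[a,b]$ *regular* if $\rho_k\ge\varrho/2$. Only $b$ can be irregular, and then $\theta_{b-1}\ge\varrho/8$.

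Let $W_a=z$. For regular $k>a$, use one new coordinate to choose a unit vector $W_k$ in the span of that coordinate and $W_a,\dots,W_{k-1}$, with
$$W_i^TW_k=R_{ik}:=\exp\big(-(T_k-T_i)^2/\epsilon^2\big).$$
This is possible because the Gaussian kernel is positive definite. Set
$$u_k=\sin\xi_k\,q-\cos\xi_k\,W_k,\qquad\text{where }\ \rho_k\sin\xi_k-(W_k^Tv_k)\cos\xi_k=\tau_k.\tag{5.6}$$

We check by induction that (5.6) has a solution $\xi_k\in[0,7\varrho^4]$. Multiplying (5.5) by $q^T$ gives $\pi_{jk}\ge\varrho/4$ for $a<j\le k$. Taking $j=a$ then gives
$$v_k=\rho_kq+\sum_{i=a}^{k-1}\lambda_iW_i,\qquad\varrho\theta_i/16\le\lambda_i\le2\theta_ie^{2(T_k-T_i)}.\tag{5.7}$$
Hence $0\le W_k^Tv_k\le2e^{2\epsilon^2}\int_0^\infty e^{-x^2/(2\epsilon^2)}dx\le3\epsilon$, which suffices.

Formula (5.5) with $j=b-1$ shows that $\rho_b\ge-\varrho/2$. If $b$ is irregular, take a new coordinate vector $e'$ and a small absolute constant $\epsilon_1$, fixed below, and set
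$$u_b=\sqrt{1-\tau_b^2}\,\frac{h}{\|h\|}+\tau_bv_b,\qquad h=e'+\epsilon_1(q-\rho_bv_b).\tag{5.8}$$

An unfinished phase can be completed by an artificial step with $\chi=\phi=0$, $\theta=1$ and unchanged $\tau$. The lemmas below therefore apply to every initial segment.

**Lemma 5.1.** *Let $[a,b]$ be a phase, and let $(q',z')$ be the next frame.*

(i) *$\frac14\le T_b-T_a\le C$ and $\|u_{k+1}-u_k\|\le C(\theta_k+|\tau_{k+1}-\tau_k|)$. This part does not use the second condition in (5.3).*

(ii) *For $a\le j\le b$ and $a<l\le b$,*
$$\operatorname{sign}(j-l)\,(u_j-u_l)^Tv_l\ge c|T_j-T_l|.\tag{5.9}$$

(iii) *$|q^Tv_b|\le2\varrho$, $|q^Tq'|\le6\varrho$ and $q'^Tv_b\ge0.8$. The projection of $z'$ on $Span\{q,z\}$ has norm at most $\varrho/10$.*

(iv) *For $a\le j<b$ and $Z=-u_j^Tv_b$,*
$$|u_j^Tq'|\le20Z+O(\delta),\qquad u_j^Tu_b\ge-Z/10-O(\delta).$$
*For $a<j\le b$, we have $u_j^Tq\ge c(T_j-T_a)$ and $u_j^Tz\le u_j^Tq/10$.*

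*Proof.* (i) The lower bound follows from $\|v_b-q\|\ge1$. For $k<b$ and $T_i\le T_k-\epsilon$, the indices $j\in[i,k)$ with $T_j\le T_i+\epsilon$ have $\sum\theta_j\ge\epsilon$. So (5.7) gives
$$1\ge\sum_{i,j}\lambda_i\lambda_jR_{ij}\ge c(T_k-T_a-\epsilon),$$
which bounds the length of the phase.

For the second claim we may suppose $\theta_k<\varrho/8$, so that $k+1$ is regular. Then $\|W_{k+1}-W_k\|\le\sqrt2\theta_k/\epsilon$, and $\xi$ in (5.6) is a Lipschitz function of $(\rho,W^Tv,\tau)$. At $k=a$ this triple is $(1,0,\tau_a/\|\check v_a\|)$, and its last entry is within $O(\phi_a)=O(\theta_a)$ of $\tau_a$. This proves the claim.

In particular, $u_i^Tu_j\ge R_{ij}/2\ge c$ for all regular $i,j$.

(ii) *Case I: $j<l$.* By (5.5),
$$\tau_l-u_j^Tv_l\ge\tau_l-\pi_{jl}\tau_j+\tfrac12\sum_{i=j}^{l-1}\pi_{i+1,l}\,\theta_i\,u_j^Tu_i.\tag{5.10}$$
Here $\tau_l-\pi_{jl}\tau_j=O(\delta)(T_l-T_j)$. If $l$ is regular, every $\pi_{i+1,l}$ is at least $\varrho/4$. Otherwise the last summand alone is at least $c$. Both alternatives give (5.9).

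*Case II: $l<j$ and $j$ is regular.* Let $h=\rho_lW_j-(W_j^Tv_l)q$. Then $h^Tv_l=0$, and (5.6) gives
$$\rho_j(u_j^Tv_l-\tau_l)=\rho_l\tau_j-\rho_j\tau_l+\cos\xi_j\;h^Tv_j .$$
The first two terms together are $O(\delta)(T_j-T_l)$. Since $R_{ji}\le R_{jl}R_{li}$ for $i\le l$, (5.7) gives $0\le W_j^Tv_l\le R_{jl}$. Thus, for $l\le i<j$,
$$-h^Tu_i\ge0.9\rho_lR_{ji},\qquad-h^Tu_{i-1}\le1.1\rho_lR_{ji}.$$
It follows that $-h^T\tilde u_i\ge c\theta_i$. Therefore $h^Tv_j=-\sum_{i=l}^{j-1}\pi_{i+1,j}h^T\tilde u_i\ge c(T_j-T_l)$.

*Case III: $l<j=b$ and $b$ is irregular.* By (5.8), $u_b^Tv_l\ge\frac12\epsilon_1(\rho_l-|\rho_b|)-\delta\ge c$.

(iii) We have $\|\check v_b-v_b\|\le0.55$ and $|q^T\check v_b|\le2.1\varrho$, which give the bounds on $q'$. Also $z'=-u_b+O(\delta)$. The projection of $u_b$ on $Span\{q,z\}$ has norm at most $\xi_b+R_{ab}$ in the regular case, and at most $\epsilon_1+\delta$ otherwise.

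(iv) The definition of $q'$ gives
$$|u_j^Tq'|\le2.5\big(Z+\phi_bu_j^Tu_{b-1}+\phi_b|u_j^Tu_b|\big)+O(\delta).$$
The last summand of (5.10), with $l=b$, shows that $\phi_bu_j^Tu_{b-1}\le Z+O(\delta)$.

Suppose that $b$ is regular. The summands with $T_i\le T_j+\epsilon$ give $Z\ge\varrho^6\theta_{b-1}/50-O(\delta)$. Moreover,
$$0\le u_j^Tu_b\le R_{jb}+49\varrho^8\le2u_j^Tu_{b-1}+49\varrho^8 .$$
Hence $\phi_bu_j^Tu_b\le3Z+O(\delta)$.

If $b$ is irregular, (5.10) bounds $Z$ below by a constant independent of $\epsilon_1$. We fix $\epsilon_1\le\varrho^2$ so small that $|u_j^Tu_b|\le\epsilon_1+\delta\le Z/10$. This proves the first two inequalities in both cases.

Finally, for regular $j>a$ we have $u_j^Tz\le0$ and $u_j^Tq\ge\frac12W_j^Tv_j\ge c(T_j-T_a)$. For irregular $j=b$ we have $u_b^Tq\ge\epsilon_1/2$ and $|u_b^Tz|\le\epsilon_1\varrho+\delta$. □

### 5.2. The positions across the valley

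Fix an absolute $K$ such that $T_b-T_a\le\varrho K$ in every phase. Give the $m$-th phase $[a,b]$ a radius $r_m>0$, with $r_{m+1}/r_m\in[\frac12,2]$. Its *steps* are the indices $a<l\le b$. Define $w_0=0$ and
$$w_l=w_{l-1}+t_lv_l,\qquad t_l=\begin{cases}r_m\theta_{l-1},&a<l<b,\\ r_m\theta_{l-1}+Kr_m,&l=b.\end{cases}\tag{5.11}$$

Let $M_{ij}=u_j^T(w_j-w_i)$, and let $\psi<1/8$ be a small absolute constant. Call $(i,j)$ *near* if every step $l$ with $\min\{i,j\}<l\le\max\{i,j\}$ belongs to a phase whose interval $[T_a,T_b]$ is within distance $\psi$ of $T_j$. Otherwise call it *far*.

**Lemma 5.2.** *Let $j$ lie in phase $m$. Let $V_m$ be the span of the frame and the new coordinates of this phase.*

(i) *For every $i$, the projection of $w_j-w_i$ on $V_m$ has norm $O(r_m)$.*

(ii) *If $(i,j)$ is near, then (5.9) holds for every step $l$ between $i$ and $j$.*

(iii) *If $(i,j)$ is far, then $M_{ij}\ge cr_m$.*

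*Proof.* Write $\ell=Kr_{m-1}$ and $\ell'=Kr_m$, with $r_{-1}=r_0$. Apart from the displacement $\ell'v_b$, the path of the phase has length at most $\varrho\ell'$. All displacements after index $a$ lie in the sum of $Span\{q,z\}$ and coordinates introduced after $a$.

(i) It suffices to prove, in every phase,
$$|q^T(w_i-w_a)|\le10\varrho\ell,\qquad|z^T(w_i-w_a)|\le3\ell\qquad(i\ge a),\tag{5.12}$$
$$\ell/2\le q^T(w_a-w_i)\le3\ell/2,\qquad|z^T(w_a-w_i)|\le3\varrho\ell\qquad(i<a).\tag{5.13}$$

For (5.12), use descending induction on the phase. The case $i<b$ is immediate. For $i\ge b$, Lemma 5.1(iii) bounds the two quantities by $(\varrho+2\varrho+60\varrho^2+0.3\varrho)\ell'$ and $(\varrho+1+10\varrho+0.3\varrho)\ell'$. Now use $\ell'\le2\ell$.

For (5.13), use ascending induction. For $i<b$, the number $q'^T(w_b-w_i)$ differs from $\ell'q'^Tv_b$ by at most $\varrho\ell'+12\varrho\ell\le25\varrho\ell'$. Also $|z'^T(w_b-w_i)|\le(\varrho+O(\delta))\ell'+0.2\varrho\ell\le3\varrho\ell'$.

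(ii) We have
$$(u_{k+1}-u_k)^Tv_{k+1}=\tau_{k+1}-\chi_k\tau_k+\sigma_k\ge(1-3\delta)\theta_k .$$
Both $u$ and $v$ are Lipschitz in $T$. Summation therefore gives (5.9) whenever $|T_j-T_l|\le\psi_1$, for some absolute $\psi_1>0$. For larger differences, if $j$ lies outside the phase of $l$, replace it by the nearest endpoint of that phase. This changes both sides of (5.9) by $O(\psi)$, so Lemma 5.1(ii) applies when $\psi$ is small.

(iii) We first show that
$$M_{ij}\ge cr_m(T_b-T_j)-O(\delta r_m)\qquad(a\le j<b\le i),\tag{5.14}$$
$$M_{ij}\ge cr_m(T_j-T_a)-O(\delta r_m)\qquad(i<a<j\le b).\tag{5.15}$$

For (5.14), use descending induction. We have $M_{ib}\ge-O(\delta r_m)$: this follows from (5.9) if $i$ is in the next phase, and for later $i$ the induction hypothesis gives $M_{ib}\ge0$. So $z'^T(w_i-w_b)=M_{ib}+O(\delta r_m)$ lies between $-O(\delta r_m)$ and $3\ell'$. By (5.9), $u_j^T(w_j-w_b)\ge\ell'Z-O(\delta r_m)$. Expanding $w_i-w_b$ in $(q',z')$ and using (5.12) and Lemma 5.1(iv), we obtain
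$$M_{ij}\ge(1-200\varrho-0.3)\ell'Z-O(\delta r_m).$$
Since $Z\ge c(T_b-T_j)-\delta$, this is (5.14).

For (5.15), ascending induction and (5.9) give $M_{ia}\ge0$. Hence $-3\varrho\ell\le z^T(w_a-w_i)\le O(\delta r_m)$. Also $u_j^T(w_j-w_a)\ge0$. Expanding $w_a-w_i$ in $(q,z)$ gives $M_{ij}\ge0.4\,\ell\,u_j^Tq-O(\delta r_m)$, and Lemma 5.1(iv) applies.

Now let $(i,j)$ be far, and let $e$ be the endpoint of the phase of $j$ on the side of $i$. If $|T_e-T_j|>\psi$, use (5.14) or (5.15). Otherwise $i$ lies beyond the whole adjacent phase, so these inequalities give $M_{ie}\ge cr_m$ with $c$ independent of $\psi$. By (i) and (5.9), $M_{ij}\ge M_{ie}-O((\psi+\delta)r_m)$. This finishes the proof. □

### 5.3. The iterates and function values

Fix $\nu<1/2$ and a method in $\mathcal M(\nu)$. From now on, constants may depend on $\nu$, but not on $\delta$, $\Gamma$ or $N$. We take $\delta$ small, then $\Gamma$ large, then $N$ large, and put
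$$\Lambda=\Gamma^2\log N,\qquad\mu_0=1/(\Lambda^3N),\qquad\bar\nu=\tfrac12(\nu+\tfrac12).$$
Let $e_0$ be a unit vector orthogonal to all vectors of Section 5.1, and let $x_0=e_0/\mu_0$. Our answers have the form
$$x_k=\zeta_k(x_0+w_k),\qquad g_k=X_k+U_k,\qquad f_k=\tfrac{\mu_0}2\|x_k\|^2+F_k,\tag{5.16}$$
where $X_k=\mu_0x_k$ and $U_k=G_ku_k$. The map $x_k\mapsto w_k$ is a projective change of variables, like the collinear scalings of [3]. It removes the quadratic term from the recurrence for $v_k$.

Start with $\zeta_0=1$, $G_0=\sqrt\Lambda/2$, $F_0=\Gamma G_0^2$, $p_0=1/G_0$, and unit vectors $u_0,v_0$ with $\tau_0=1/G_0^2$. In the $m$-th phase $[a,b]$, set
$$\gamma_m=\sqrt{F_a/\Gamma},\qquad r_m=\Lambda\gamma_m,\qquad G_k=\gamma_{m-1}+\min\{1,4(T_k-T_a)\}(\gamma_m-\gamma_{m-1}),$$
with $\gamma_{-1}=\gamma_0$.

Suppose that $d_{k-1}=h_k(v_k-p_kX_k)$ and $s_{k-1}=\zeta_{k-1}t_k(v_k-p_kX_k)$. The method supplies $\beta_{k-1}$ and $\nu_{k-1}$. We take both to be zero if $k=0$, or if the rule gives no admissible value on our data; Lemma 5.4 will show that the latter never occurs. Put $B_k=\beta_{k-1}h_k-\nu_{k-1}\mu_0\zeta_{k-1}t_k$. Then (2.1) becomes $d_k=H_k(v_{k+1}-p_{k+1}X_k)$, where $H_k>0$ normalizes $v_{k+1}$ and
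$$H_kv_{k+1}=B_kv_k-(1+\nu_{k-1})U_k+\nu_{k-1}U_{k-1},\qquad p_{k+1}=\frac{B_kp_k+1}{H_k}.\tag{5.17}$$
This is (5.1) with
$$\chi_k=\frac{B_k}{H_k},\qquad\phi_k=\frac{\nu_{k-1}G_{k-1}}{B_k},\qquad\theta_k=\frac{G_k+\nu_{k-1}(G_k-G_{k-1})}{H_k},$$
and $\phi_k=0$ if $\beta_{k-1}=0$.

Define $t_{k+1}$ and $w_{k+1}$ by (5.11), and set $\zeta_{k+1}^{-1}=\zeta_k^{-1}+\mu_0p_{k+1}t_{k+1}$. Substitution gives
$$s_k=\zeta_{k+1}t_{k+1}(v_{k+1}-p_{k+1}X_k)=\zeta_kt_{k+1}(v_{k+1}-p_{k+1}X_{k+1}).\tag{5.18}$$
So $s_k$ is a positive multiple of $d_k$, and the assumed form persists with $h_{k+1}\ge H_k$.

We choose $\tau_{k+1}$ so that $g_{k+1}^Ts_k=0$. With every quantity at index $k+1$, this equation reads
$$G\tau=p\|X\|^2-X^Tv+pG\,u^TX.\tag{5.19}$$
Finally, set
$$F_{k+1}=F_k+U_{k+1}^Ts_k-\gamma_m^2\theta_k^2.\tag{5.20}$$

**Lemma 5.3.** *The construction is well defined for $k\le N$ and satisfies the hypotheses of Sections 5.1 and 5.2. For $k$ in phase $m$:*

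(i) *$F_k\ge F_0/2$ and $|F_k/(\Gamma\gamma_m^2)-1|\le\delta$;*

(ii) *$F_k+\sum_{j\le k}t_j\le C\Lambda^2N$;*

(iii) *$1/(4G_k)\le p_k\le1$ and $\Lambda p_k^2\le C\Gamma\log(4F_k/F_0)$;*

(iv) *$0\le\tau_k\le2p_k/G_k$.*

*Proof.* Assume the statements up to index $k$. Let step $k+1$ belong to phase $m$, and write $\gamma=\gamma_m$, $r=r_m$, $\theta=\theta_k$. By (i) and (ii),
$$\gamma^2\ge\Lambda/8,\qquad\gamma_{m-1}/\gamma=1+O(\delta),\qquad|G_{k+1}-G_k|=O(\delta)\gamma\theta,\qquad\mu_0\gamma r=O(1/\Gamma).\tag{5.21}$$

*Step 1: the direction.* For $k\ge1$ we have $h_k\ge1$, $\nu_{k-1}\le\beta_{k-1}$ and $\mu_0t_k=O(1/\Lambda)$. Hence $B_k=\beta_{k-1}h_k(1+O(\delta))$. The vector in (5.17) is nonzero: otherwise $B_k\le3\gamma$, and its product with $u_k$ would be negative. Since $\theta H_k=\gamma(1+O(\delta))$, condition (2.2) gives
$$\phi_k\le\bar\nu\theta_{k-1},\qquad\chi_k\phi_k\le\bar\nu\theta_k,\tag{5.22}$$
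and thus (5.2).

From $p_{k+1}=\chi_kp_k+1/H_k$ we get $p_{k+1}\le4p_k+2/\gamma$ and $p_{k+1}-p_k=O(\theta)$. We also get $p_{k+1}G_k\ge\frac14(1-2\theta)+0.9\theta$, so $p_{k+1}G_{k+1}\ge\frac14$. Since $t_{k+1}=O(r)$, part (ii) implies
$$\mu_0\|w_{k+1}\|+(1-\zeta_{k+1})+\|X_{k+1}-e_0\|=O(1/\Lambda).\tag{5.23}$$

*Step 2: the line search equation.* By Lemma 5.2(i) and (5.21), every unit vector $h\in V_m$ satisfies $h^TX_{k+1}=O(1/(\Gamma\gamma))$. Hence the right side of (5.19) is $p_{k+1}(1+O(\delta))$ for all $\tau\in[0,\delta]$. It is continuous in $\tau$, so (5.19) has a solution satisfying (iv).

To check (5.3), divide (5.19) by $G$ and compare the indices $k$ and $k+1$. The rule for ending a phase gives $t_{k+1}=O(Nr\theta)$. Thus $\mu_0t_{k+1}$, and the changes in $X$ and $\zeta$, are $O(\gamma\theta/\Lambda^2)$. For the last term, use $u^TX=\mu_0\zeta\,u^Tw$ and
$$u_{k+1}^Tw_{k+1}-u_k^Tw_k=(u_{k+1}-u_k)^Tw_k+t_{k+1}\tau_{k+1}.$$
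Lemma 5.1(i) now gives
$$|\tau_{k+1}-\tau_k|\le C\Lambda^{-1/2}\big(\theta+|\tau_{k+1}-\tau_k|\big),$$
which implies (5.3).

*Step 3: the function value.* Since $U_{k+1}^Ts_k=-X_{k+1}^Ts_k$, (5.18) and (5.20) give
$$F_{k+1}-F_k=(1+O(\delta))\,p_{k+1}t_{k+1}-\gamma^2\theta^2.\tag{5.24}$$
By (iii) and Step 1, $p_j=O(\sqrt\Gamma\gamma/\Lambda)$ for all $j\le k+1$ in this phase. The total change of $F$ in the phase is therefore $O(\sqrt\Gamma\gamma^2)$, which is at most $\delta\Gamma\gamma^2$.

Also $p_{k+1}t_{k+1}\ge r\theta/H_k\ge\Lambda\theta^2/2$. Hence $F$ cannot decrease in a phase with $\gamma^2\le\Lambda/4$, that is, one starting with $F\le F_0$. This proves (i).

Let $S=\sum_{j\le k+1}t_j$, and let $Q$ be the sum of the terms $\gamma^2\theta^2$ over all steps so far. Lemma 5.1(i) and the Cauchy–Schwarz inequality give $S\le(4K+1)\Lambda\sqrt{NQ}$. By (5.24), $F_{k+1}+Q\le F_0+CS$. These two inequalities imply (ii).

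*Step 4: the speed along the valley.* This is where $\nu<1/2$ is essential. By (5.22) and the definition of $\sigma_{k-1}$,
$$v_k^T\tilde u_k\le2\theta\tau_k+\bar\nu\sigma_k\sigma_{k-1},$$
with $\sigma_{-1}=0$. Squaring (5.1) and using $\|\tilde u_k\|\ge\sigma_k$, we find
$$1\ge\chi_k^2-2\bar\nu\chi_k\sigma_k\sigma_{k-1}+\sigma_k^2-C\theta\tau_k .$$
Put $A_k=1-\sigma_{k-1}^2/2\in[\frac13,1]$ and $\eta=\frac12-2\bar\nu^2>0$. Completing a square gives
$$A_{k+1}\ge\chi_k^2A_k+\eta\theta^2-C\theta\tau_k .$$
Therefore $P_k=p_k/\sqrt{A_k}$ satisfies
$$P_{k+1}\le(1-\eta\theta^2/2)P_k+C\theta/\gamma.\tag{5.25}$$

On the other hand, (5.24) and (i) give
$$\Gamma(\log F_{k+1}-\log F_k)\ge\frac{\Lambda p_{k+1}\theta}{4\gamma}-2\theta^2 .$$
Let $\Psi_k=\Lambda P_k^2-C_1\Gamma\log(2F_k/F_0)$, with $C_1$ a large constant. Since $P_{k+1}^2-P_k^2\le2P_{k+1}(P_{k+1}-P_k)$,
$$\Psi_{k+1}-\Psi_k\le\theta^2\big(2C_1-\eta\Lambda P_kP_{k+1}\big).$$
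If the right side is positive, then $\min\{P_k,P_{k+1}\}=O(\Lambda^{-1/2})$. In that case (5.25) gives $P_{k+1}=O(\Lambda^{-1/2})$, so $\Psi_{k+1}\le C$.

The same alternative holds at every earlier step, and $\Psi_0\le4$. Hence $\Psi_{k+1}\le C$ in all cases, which is the last bound in (iii). Together with (ii), it gives $p_{k+1}^2=O(\Gamma\Lambda^{-1}\log N)=O(1/\Gamma)$, so $p_{k+1}\le1$. □

### 5.4. The lower bound

We use the interpolation theorem of Taylor, Hendrickx and Glineur [15, Theorem 4]. A finite family $(x_i,U_i,F_i)$ consists of points, gradients and values of a convex function with $L_0$-Lipschitz gradient if and only if
$$I_{ij}:=F_i-F_j-U_j^T(x_i-x_j)\ge\frac{\|U_i-U_j\|^2}{2L_0}\qquad\text{for all }i,j.\tag{5.26}$$

**Lemma 5.4.** *The data of Section 5.3 satisfy (5.26) with a constant $L_0$ independent of $N$ and of the method.*

*Proof.* Let $j$ lie in phase $m$, and write $\gamma=\gamma_m$.

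*Case I: $(i,j)$ is near.* At most two adjacent phases are involved. For $l$ between $i$ and $j$, (5.21) gives
$$U_j-U_l=\gamma(u_j-u_l)+O(\delta\gamma|T_j-T_l|).$$
By (5.18) and (5.23), the component of $s_{l-1}$ orthogonal to $e_0$ is $t_l(v_l+O(\delta))$. Lemma 5.2(ii) thus gives, for every step $l$ in between,
$$\operatorname{sign}(j-l)\,(U_j-U_l)^Ts_{l-1}\ge c\Lambda\gamma^2\theta_{l-1}|T_j-T_l|.$$
Summing (5.20), we obtain
$$I_{ij}\ge\gamma^2\sum_{l=i+1}^{j}\Big(c\Lambda\theta_{l-1}(T_j-T_l)+\tfrac12\theta_{l-1}^2\Big)\qquad(i<j),$$
$$I_{ij}\ge\gamma^2\sum_{l=j+1}^{i}\Big(c\Lambda\theta_{l-1}(T_l-T_j)-2\theta_{l-1}^2\Big)\qquad(i>j).$$
For large $\Lambda$, both bounds are at least $\frac12\gamma^2(T_i-T_j)^2$. Since $\|U_i-U_j\|\le C\gamma|T_i-T_j|$, inequality (5.26) follows.

*Case II: $(i,j)$ is far.* By Lemma 5.2(i), (iii) and (5.23),
$$U_j^T(x_j-x_i)=\zeta_iG_jM_{ij}+(\zeta_j-\zeta_i)G_ju_j^Tw_j\ge c\Lambda\gamma^2 .$$
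Lemma 5.3(i) gives $F_j\le2\Gamma\gamma^2$ and $F_i\ge\|U_i\|^2$. As $\Lambda/\Gamma$ is large,
$$I_{ij}\ge\|U_i\|^2+\|U_j\|^2\ge\tfrac12\|U_i-U_j\|^2.\qquad\square$$

**Theorem 5.5.** *For every $0\le\nu<1/2$ there are $c_\nu>0$ and $\kappa_\nu$ with the following property. Let $\kappa=L/\mu\ge\kappa_\nu$, $N=\lfloor c_\nu\kappa/\log^3\kappa\rfloor$ and $n\ge N+3$. For every method in $\mathcal M(\nu)$ on $\mathbb R^n$, there are $f\in\mathcal F_{\mu,L}$ and $x_0$ such that*
$$f(x_N)-f^*>\tfrac12\big(f(x_0)-f^*\big).$$

*Proof.* The construction uses at most $N+3$ coordinates. Let $x'$ denote the component of $x$ orthogonal to $e_0$. Every $U_k$ is orthogonal to $e_0$, so Lemma 5.4 provides a convex function $F$ on $e_0^\perp$, with $L_0$-Lipschitz gradient, that interpolates $(x_k',U_k,F_k)$. Then
$$f(x)=\tfrac{\mu_0}2\|x\|^2+F(x')$$
belongs to $\mathcal F_{\mu_0,L_0+1}$ and has the values and gradients (5.16). Each $s_k$ is a positive multiple of $d_k$, and $g_{k+1}^Ts_k=0$. By strict convexity, $x_0,\dots,x_N$ are exactly the iterates of the method.

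Since $x_0'=0$, we have $f(0)=F_0$ and hence $f_0-f^*\ge1/(2\mu_0)$. By (5.23),
$$f_0-f_N\le\frac{1-\zeta_N^2}{2\mu_0}+F_0<\frac1{4\mu_0}.$$
This is the required inequality.

For small $c_\nu$, we have $(L_0+1)/\mu_0=O(N\log^3N)\le\kappa$. Multiplying $f$ by $\mu/\mu_0$ gives a function in $\mathcal F_{\mu,L}$. The construction applies equally to the rule composed with this rescaling of the data, which completes the proof. □

## 6. Conclusion

(i) For deterministic methods in $Span\{g_{k+1},s_k,y_k\}$ with exact line search and condition (2.2), the best worst-case number of iterations needed to halve the gap in large dimension is $\kappa^{1-o(1)}$ for each $\nu<1/2$, and $\Theta(\sqrt\kappa)$ for $\nu\ge1/2$. This follows from Theorems 4.4 and 5.5, the rate of steepest descent, and the classical lower bound for quadratics [9].

(ii) Within this class, the third direction is necessary for acceleration, and a small multiple of it is not enough. Theorem 5.5 allows any use of the function values at the iterates, including their use in a conic model.

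(iii) The lower bound does not cover negative $\beta_k$, randomized rules, rules that use additional trial points, or inexact line searches. In particular, it makes no claim about the complete algorithm of [16]. The constants have not been optimized, and no numerical experiments are reported.
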